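# The Exact Threshold for Online Meta-Learning with Multiple Gradient Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Online meta-learning looks for an initialization from which gradient descent adapts well to each task in a stream. Its logarithmic regret guarantee, due to Finn, Rajeswaran, Kakade and Levine, rests on a theorem that one small gradient step preserves strong convexity. This work determines the exact range of that phenomenon. For every number $K$ of steps and every step size below the inverse smoothness, we compute the worst-case curvature $\tilde\mu$ of the adapted loss. We also show that a quartic curvature term survives when $\tilde\mu\le0$. From these facts we obtain the dimension-free minimax regret over $T$ rounds. It is logarithmic when $\tilde\mu>0$, with a leading constant that we identify, of order $T^{1/3}$ when $\tilde\mu=0$, and of order $T^{1/3}+\tilde\mu^2T$ when $\tilde\mu<0$. The bounds match uniformly through the transition, and a single streaming algorithm attains all of them.

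## 1 Introduction

The theory and the practice of gradient-based meta-learning concern different update procedures. In practice, model-agnostic meta-learning (MAML; Finn et al., 2017) adapts to a task with several gradient steps. The convexity and regret guarantees of Finn et al. (2019) cover one sufficiently small step, and that paper leaves the analysis of several steps open. Its guarantees also do not say whether the step size restriction is needed. Losing convexity could defeat one algorithm while leaving the problem easy for another.

A planar example shows what goes wrong. Take the training loss $\frac\mu2x^2+\frac\beta2y^2+\frac\rho6(3xy^2-x^3)$. A gradient step of size $\alpha$ sends $(0,y)$ to $(-\alpha\rho y^2/2,\,(1-\alpha\beta)y)$, so it bends a line into a parabola. The test loss $Gx+\frac\mu2(x^2+y^2)$ has a level circle of radius $G/\mu$ through the origin. Once the parabola curves more tightly than this circle, the adapted loss has a local maximum along the line. Further steps bend the line more. We show that this example gives the exact worst case, both for convexity and for learning.

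**Our contributions:** We prove a curvature inequality for the $K$-step MAML loss whose strong convexity constant is optimal for every $K$. It needs fewer assumptions than the one-step theorem, and it remains informative after convexity is lost. We then determine the minimax regret below, at and above the convexity threshold. Below it, follow the meta leader (FTML) is optimal including its leading constant. At the threshold the regret has order $T^{1/3}$. Above it, no algorithm has sublinear dimension-free regret, whatever its running time.

## 2 Foundations

We first recall the MAML objective and the result that we strengthen. Norms are Euclidean norms or the operator norms they induce. Throughout,
$$0<\mu<\beta<1/\alpha,\qquad \rho,G>0,\qquad a=1-\alpha\beta,\qquad b=1-\alpha\mu .$$

### 2.1 MAML with Several Steps

A task is a pair $(f,\hat f)$. The inner loss $\hat f$ drives adaptation, and the outer loss $f$ evaluates the result. Define
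$$V(w)=w-\alpha\nabla\hat f(w),\qquad U=\underbrace{V\circ\cdots\circ V}_{K\text{ times}},\qquad \tilde f=f\circ U .$$
We call $\tilde f$ the adapted loss. Given $M$ tasks, MAML minimizes $\frac1M\sum_i\tilde f_i$.

### 2.2 The One-Step Guarantee

Call a $C^2$ function *regular* on a convex set if, on that set, its gradient has norm at most $G$, its Hessian lies between $\mu I$ and $\beta I$, and its Hessian is $\rho$-Lipschitz.

Theorem 1 of Finn et al. (2019) takes $f,\hat f$ regular, $K=1$ and $\alpha\le\min\{\frac1{2\beta},\frac{\mu}{8\rho G}\}$. It concludes that $\tilde f$ is $\mu/8$-strongly convex and $9\beta/8$-smooth. Their regret bound $O(\frac{32G^2}{\mu}\log T)$ follows from this.

No function is regular on all of $\mathbb R^d$, because strong convexity forces unbounded gradients (see also Xu et al., 2021). We therefore keep track of the set on which each hypothesis holds.

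## 3 The Multi-Step Online Meta-Learning Problem

We use the protocol of Finn et al. (2019) on a compact convex set $\mathcal W\subset\mathbb R^d$. In round $t$:

1. The learner selects $w_t\in\mathcal W$, possibly at random.
2. The task $(f_t,\hat f_t)$ is revealed in full.
3. The learner adapts for $K$ steps and pays $\tilde f_t(w_t)=f_t(U_t(w_t))$.

Performance is measured by
$$\mathrm{Regret}_T=\sum_{t=1}^T\tilde f_t(w_t)-\min_{w\in\mathcal W}\sum_{t=1}^T\tilde f_t(w).$$

A task is *standard* on $\mathcal W$ if $f$ and $\hat f$ are regular on $\mathcal W$ and $V(\mathcal W)\subseteq\mathcal W$. These are the original hypotheses, imposed on the parameter set. The dimension-free minimax regret is
$$\mathcal R_T=\sup_{d,\,\mathcal W}\ \inf_{\text{learner}}\ \sup_{\text{standard tasks}}\ \mathbb E\,[\mathrm{Regret}_T].$$
The outer supremum is over domains that admit standard tasks, and the task sequence is fixed before play begins. Our upper bounds also hold against adaptive adversaries, and for the larger class of tasks in Section 4.2.

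The symbols $c,C$ denote positive constants that may change between occurrences. They, and the constants in $O(\cdot)$ and $\asymp$, depend only on $K$ and $(\alpha,\mu,\beta,\rho,G)$. Unless stated otherwise, they are uniform over compact subsets of the parameter region of Section 2. In particular, they do not degenerate at the threshold.

## 4 Algorithms and Analysis

The results are expressed through the quantities
$$S=\alpha\rho\sum_{k=0}^{K-1}a^{2k}b^{K-1-k},\qquad \tilde\mu=\mu a^{2K}-GS,$$
$$\tilde G=b^KG,\qquad \tilde\beta=\beta b^{2K}+\alpha\rho G\sum_{k=0}^{K-1}b^{K-1+k}.$$

### 4.1 Two Meta-Learners

Both algorithms start at any $w_1\in\mathcal W$. FTML plays $w_{t+1}\in\arg\min_{\mathcal W}\sum_{j\le t}\tilde f_j$. The second algorithm is projected online gradient descent, which stores no past tasks:
$$w_{t+1}=\Pi_{\mathcal W}\Big(w_t-\frac{\nabla\tilde f_t(w_t)}{\lambda_1+\dots+\lambda_t}\Big),\qquad \lambda_t=\max\{\tilde\mu,\,t^{-1/3}\}.\tag{1}$$

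### 4.2 Assumptions

For each task, let $\mathcal X$ be a convex set containing $V^k(\mathcal W)$ for $0\le k\le K$.

**Assumption 1** (inner loss). *The function $\hat f$ is $C^2$ near $\mathcal X$. On $\mathcal X$, its Hessian is $\rho$-Lipschitz and satisfies $\mu I\preceq\nabla^2\hat f\preceq\beta I$.*

**Assumption 2** (outer loss). *The function $f$ is $C^1$ near $\mathcal X$ and $\mu$-strongly convex on $\mathcal X$, and $\|\nabla f\|\le G$ on $U(\mathcal W)$.*

Standard tasks satisfy both assumptions with $\mathcal X=\mathcal W$. We need no bound on $\nabla\hat f$ and no second derivatives of $f$.

### 4.3 Analysis

Our main theorem applies whatever the sign of $\tilde\mu$.

**Theorem 1.** *Under Assumptions 1 and 2, all $u,w\in\mathcal W$ satisfy*
$$\tilde f(u)\ge\tilde f(w)+\langle\nabla\tilde f(w),u-w\rangle+\frac{\tilde\mu}{2a^{2K}}\|U(u)-U(w)\|^2+\kappa\|u-w\|^4,\tag{2}$$
*where*
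$$\kappa=Gb^{K-1}\min\Big\{\frac{\alpha\rho\mu^2a^{2K}}{16G^2},\ \frac{(\alpha\rho)^3}{192\,a(b-a)}\Big\}>0.$$
*Moreover, $a^K\|u-w\|\le\|U(u)-U(w)\|\le b^K\|u-w\|$ and $\|\nabla\tilde f(w)\|\le\tilde G$. In particular, $\tilde f$ is $\tilde\mu$-strongly convex when $\tilde\mu>0$. If $f$ is $\beta$-smooth on $\mathcal X$, then $\tilde f$ is $\tilde\beta$-smooth.*

*Proof.* See Appendix B.2. ∎

The theorem extends to nonconvex inner losses. If the lower Hessian bound in Assumption 1 is any real $\hat\mu<\beta$, the same proof applies with $b=1-\alpha\hat\mu$. We keep $\hat\mu=\mu$ from now on.

Summing the geometric series in $S$ gives
$$\tilde\mu\ge0\iff\Big(\frac{1-\alpha\mu}{(1-\alpha\beta)^2}\Big)^K\le1+\frac{\mu(2\beta-\mu-\alpha\beta^2)}{\rho G}.$$
As $\alpha$ runs over $(0,1/\beta)$, the ratio $\tilde\mu/a^{2K}=\mu-\alpha\rho Ga^{-2}\sum_{j<K}(b/a^2)^j$ decreases strictly from $\mu$ to $-\infty$. Hence there is a single threshold $\alpha_K^*$. It is at most $\mu/(K\rho G)$, and taking logarithms above yields
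$$\lim_{K\to\infty}K\alpha_K^*=\frac1{2\beta-\mu}\log\Big(1+\frac{\mu(2\beta-\mu)}{\rho G}\Big).$$

For the corollaries, set $\mu_*=\tilde\mu$ if $\tilde\mu\ge0$, and $\mu_*=(b/a)^{2K}\tilde\mu$ otherwise. The last two terms of (2) sum to at least $\frac{\mu_*}2\|u-w\|^2+\kappa\|u-w\|^4$. Completing the square shows that, for every real $\lambda$,
$$\tilde f(u)\ge\tilde f(w)+\langle\nabla\tilde f(w),u-w\rangle+\frac\lambda2\|u-w\|^2-\frac{(\lambda-\mu_*)^2}{16\kappa}.\tag{3}$$
In the three corollaries, every task satisfies Assumptions 1 and 2.

**Corollary 1** (the multi-step MAML objective). *Let $F=\frac1M\sum_i\tilde f_i$. If $\tilde\mu>0$, then $F$ is $\tilde\mu$-strongly convex. If $\tilde\mu\le0$, then every first-order stationary point $w$ of $F$ on $\mathcal W$ satisfies $F(w)-\min_{\mathcal W}F\le\mu_*^2/(16\kappa)$. If $K\alpha\le\min\{\frac1{2\beta},\frac\mu{8\rho G}\}$, then $\tilde\mu\ge\mu/8$ and $\tilde\beta\le9\beta/8$.*

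*Proof.* Average (3) over the tasks. Take $\lambda=\tilde\mu$ for the first claim. For the second, take $\lambda=0$ and use $\langle\nabla F(w),u-w\rangle\ge0$. For the third, $a^K\ge1-K\alpha\beta\ge\frac12$, and the sums in $S$ and $\tilde\beta$ are at most $K$. ∎

The last claim with $K=1$ recovers the theorem of Finn et al. (2019).

**Corollary 2** (regret of FTML). *If $\tilde\mu>0$, then FTML has $\mathrm{Regret}_T\le\frac{\tilde G^2}{2\tilde\mu}(1+\log T)$.*

*Proof.* Let $F_t=\sum_{j\le t}\tilde f_j$ and $\ell_t=\|w_{t+1}-w_t\|$. By telescoping, the regret equals $\sum_t[F_t(w_t)-F_t(w_{t+1})]$. Optimality of $w_t$ gives $\langle\nabla F_{t-1}(w_t),w_{t+1}-w_t\rangle\ge0$. By strong convexity, the $t$-th term is therefore at most $\tilde G\ell_t-t\tilde\mu\ell_t^2/2\le\tilde G^2/(2t\tilde\mu)$. ∎

Define the rate
$$\Psi_T=\begin{cases}\tilde\mu^{-1}\big(1+\log(T\tilde\mu^3)\big),&\tilde\mu\ge T^{-1/3},\\ T^{1/3},&|\tilde\mu|\le T^{-1/3},\\ \tilde\mu^2\,T,&\tilde\mu\le-T^{-1/3}.\end{cases}$$

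**Corollary 3** (regret on both sides of the threshold). *Algorithm (1) has*
$$\mathrm{Regret}_T\le\sum_{t=1}^T\Big[\frac{\tilde G^2}{2t\lambda_t}+\frac{(\lambda_t-\mu_*)^2}{16\kappa}\Big]\le C\,\Psi_T .$$
*For fixed $\tilde\mu>0$, the sum equals $\frac{\tilde G^2}{2\tilde\mu}\log T$ plus a term bounded in $T$.*

*Proof.* Let $\Lambda_t=\sum_{j\le t}\lambda_j\ge t\lambda_t$. Projection is nonexpansive, so for $u\in\mathcal W$,
$$\langle\nabla\tilde f_t(w_t),w_t-u\rangle\le\tfrac{\Lambda_t}2\big(\|w_t-u\|^2-\|w_{t+1}-u\|^2\big)+\tfrac{\tilde G^2}{2\Lambda_t}.$$
Combine this with (3) for $\lambda=\lambda_t$. The distance terms telescope, which gives the first inequality.

If $\tilde\mu\le0$, the $t$-th summand is $O(t^{-2/3}+\tilde\mu^2)$. If $\tilde\mu>0$, it is $O(t^{-2/3})$ for $t\le\tilde\mu^{-3}$, and it equals $\tilde G^2/(2t\tilde\mu)$ afterwards. Summing proves the remaining claims. ∎

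### 4.4 Matching Lower Bounds

The constants $\tilde\mu$, $\tilde G$ and $\tilde\beta$ cannot be improved, even under the original hypotheses.

**Theorem 2.** *Over standard tasks on planar domains and interior points $w$, the infimum of $\lambda_{\min}(\nabla^2\tilde f(w))$ is $\tilde\mu$ if $\tilde\mu\ge0$, and is at most $\tilde\mu$ otherwise. The suprema of $\|\nabla\tilde f(w)\|$ and $\|\nabla^2\tilde f(w)\|$ are $\tilde G$ and $\tilde\beta$. Here Hessians are taken where they exist. Thus all standard tasks have convex adapted losses if and only if $\alpha\le\alpha_K^*$.*

*Proof.* See Appendix A. ∎

The same threshold governs every learning algorithm.

**Theorem 3** (minimax regret). *For every $K$ and all $T\ge1$, we have $\mathcal R_T\asymp\Psi_T$. For fixed parameters with $\tilde\mu>0$,*
$$\lim_{T\to\infty}\frac{\mathcal R_T}{\log T}=\frac{\tilde G^2}{2\tilde\mu}.$$

*Proof.* Corollaries 2 and 3 give the upper bounds. The lower bounds are proved in Appendices B.3 and B.4. ∎

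Logarithmic regret also fails in small dimension, and it can fail when adaptation uses exact gradients.

**Theorem 4.** *Let $\tilde\mu<0$.*

1. *For each $d\ge2$, there is a domain on which every learner has expected regret at least $c\tilde\mu^2\min\{T,\sqrt{dT}\}$ on some sequence of standard tasks.*
2. *For $d=2$, every deterministic learner on that domain has regret at least $c\tilde\mu^2T$ on some such sequence.*
3. *Suppose also that $\alpha\rho Gb^{2K-1}>\min\{\mu b^{2K},\beta a^{2K}\}$. Then a lower bound $c'\min\{T,\sqrt{dT}\}$ holds, as in part 1, for tasks with $\hat f_t=f_t$ that are regular on a convex set containing all their inner iterates. Here $c'>0$ is independent of $d$ and $T$, but is not claimed to be uniform in the parameters.*

*Proof.* See Appendices B.4 and B.5. ∎

The condition in part 3 holds for $K=1$ when $\alpha\rho G\ge\mu$. For any fixed $\alpha$, it holds once $K$ or $\rho$ is large enough. Hence the bound on the Lipschitz constant of the Hessian, the one nonstandard hypothesis of Finn et al. (2019), cannot be dropped at any step size in $(0,1/\beta)$.

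## 5 Connections to Related Work

**Convexity of MAML:** The closest results are Theorem 1 of Finn et al. (2019) and its refinement by Lin et al. (2020). The latter records the one-step constants $\mu(1-\alpha\beta)^2-\alpha\rho G$ and $\beta(1-\alpha\mu)^2+\alpha\rho G$ for $\alpha\le\mu/(2\mu\beta+\rho G)$. These are our $\tilde\mu$ and $\tilde\beta$ at $K=1$. For one step, our contribution is their optimality, the quartic term and the minimax regret.

Xu et al. (2021) prove local strong convexity for one step and give a nonconvex example. Fallah et al. (2021) use the one-step theorem to study generalization. Ji et al. (2022) prove smoothness and convergence to stationarity for multi-step MAML, and our smoothness estimate uses a similar comparison of two inner trajectories. Weighing the bending of a map against the curvature of a ball is the idea behind the convexity principle of Polyak (2001).

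**Online meta-learning:** Zhuang et al. (2020) treat nonconvex adapted losses through local regret, which measures stationarity. Acar et al. (2021) give a memory-efficient alternative to FTML. Khodak et al. (2019) bound within-task regret averaged over tasks, which is a different benchmark from ours.

**Online learning:** The proofs of Corollaries 2 and 3 are standard once Theorem 1 is available (Hazan et al., 2007; Bartlett et al., 2007; Shalev-Shwartz and Kakade, 2008). Intermediate rates for uniformly convex losses appear in Sridharan and Tewari (2010). Abernethy et al. (2008) find the minimax regret for arbitrary strongly convex losses. Their lower bound does not transfer directly, since our adversary must realize each loss through gradient descent on a standard task. We use a Bayesian argument in the tradition of Vovk (2001), with the van Trees inequality in the form of Gill and Levit (1995). Barakat et al. (2026) study losses that become convex under one reparameterization shared by all rounds, whereas our map $U_t$ changes with the task.

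## 6 Discussion and Future Work

One explicit number, $\tilde\mu$, determines both the worst-case convexity of multi-step MAML and its minimax regret. Three questions remain.

**Related inner and outer losses.** Our threshold is exact for the class of Finn et al. (2019), where $f$ and $\hat f$ need not be close. Theorem 4 shows that a transition persists when $\hat f=f$, but does not locate it exactly.

**Prescribed domains.** The quantity $\mathcal R_T$ is a worst case over domains, and our hard domains are small. A particular domain may allow lower regret. Appendix B.5 shows that the threshold and the leading constant are unchanged if the Hessian conditions must hold on all of $\mathbb R^d$. We do not claim the $T^{1/3}$ lower bound for that smaller class.

**Other update procedures.** Our proof compares the linearization error of an update with the squared distance between its outputs. The same comparison may give exact thresholds for proximal, momentum or Newton updates.

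## Appendix A: A Cubic Example

We add slack to the example of Section 1 so that it meets every hypothesis. Set
$$\nu=\mu/\rho,\qquad\Delta=\beta-\mu,\qquad C_0=\max\{\rho+2\rho^2\nu/\Delta,\ 2\beta+2\beta^2\nu/G\}.$$
For $h>0$, let $\varepsilon=C_0h$, $m=\mu+\varepsilon$ and $n=\beta-\varepsilon$. We always take $h$ small enough that
$$h\le\nu,\qquad\varepsilon+\rho h\le\Delta/2,\qquad\varepsilon\le G/2,\qquad\beta\sqrt{2\nu h}\le G.$$

Let $d\ge2$. Given a coordinate $i$ and a sign $\sigma$, put $x=\sigma w_i$, let $y$ collect the other coordinates of $w$, and put $s=\|y\|^2$. Task $(i,\sigma)$ is
$$\hat f=\frac m2x^2+\frac n2s+P,\qquad P=\frac\rho6(3xs-x^3),\qquad f=(G-\varepsilon)x+\frac m2(x^2+s).$$

**Lemma 1.** *Task $(i,\sigma)$ is standard on the cylinder $\{|x|\le h,\ s\le\nu h\}$. If $dh\le\nu$, it is also standard on the cube $[-h,h]^d$. On these sets,*
$$\|\nabla f\|\le G-\varepsilon/2,\qquad(\mu+\varepsilon)I\preceq\nabla^2f\preceq(\beta-\varepsilon)I.\tag{4}$$
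*The adapted loss is $\Phi(x,s)$ for a polynomial $\Phi$ that does not depend on $d,i,\sigma$. We have $\Phi(0,0)=0$, and on $[-h,h]\times[0,\nu h]$,*
$$\Phi_x=\tilde G+O(h),\qquad2\Phi_s=\tilde\mu+O(h),\qquad\nabla^2\Phi=O(1).\tag{5}$$

*Proof.* **Inner loss.** In the coordinates $(x,y)$,
$$\nabla^2P=\rho\begin{pmatrix}-x&y^\top\\y&xI\end{pmatrix}.$$
This matrix is linear in $w$, and its eigenvalues belong to $\{\pm\rho\|w\|,\rho x\}$. So $\nabla^2\hat f$ is $\rho$-Lipschitz.

Each of $\nabla^2\hat f-\mu I$ and $\beta I-\nabla^2\hat f$ has scalar diagonal blocks $\varepsilon-\rho x$ and $\Delta-\varepsilon+\rho x$, in some order, and off-diagonal block $\pm\rho y$. On the cylinder both scalars are positive, and their product is at least
$$(C_0-\rho)h\Delta/2\ge\rho^2\nu h\ge\rho^2s.$$
Both matrices are therefore positive semidefinite. Since $\nabla\hat f(0)=0$, we also get $\|\nabla\hat f\|\le\beta\sqrt{2\nu h}\le G$.

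**Outer loss.** Its Hessian is $mI$. Let $A=G-\varepsilon+\beta h\ge G/2$. Using only $m\le\beta$,
$$\|\nabla f\|\le\sqrt{A^2+\beta^2\nu h}\le A+\beta^2\nu h/G\le G-\varepsilon/2.$$

**Invariance.** One gradient step gives
$$x^+=(1-\alpha m)x-\tfrac{\alpha\rho}2(s-x^2),\qquad y^+=(1-\alpha n-\alpha\rho x)\,y.\tag{6}$$
As $|s-x^2|\le\nu h$, we have $|x^+|\le(1-\alpha m)h+\alpha\mu h/2\le h$. The factor multiplying $y$ lies in $[a,b]$. So $V$ preserves the cylinder. When $dh\le\nu$, the cube lies in the cylinder and is preserved for the same reasons.

**Adapted loss.** By (6), a step acts on $(x,s)$ as a polynomial map that fixes the origin and has linear part
$$\begin{pmatrix}1-\alpha m&-\alpha\rho/2\\0&(1-\alpha n)^2\end{pmatrix}.$$
At $\varepsilon=0$, the $K$-th power of this matrix has rows $(b^K,-S/2)$ and $(0,a^{2K})$. The linear part of $f$ is then $Gx+\mu s/2$, so that of $\Phi$ is $\tilde Gx+\tilde\mu s/2$. Finally, $\Phi$ is jointly polynomial in $x,s,\varepsilon$ and the parameters, and $x,s,\varepsilon=O(h)$. This proves (5). ∎

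**Proof of Theorem 2.** Take $d=2$ and let $h\to0$. At the origin, $\|\nabla\tilde f\|=\Phi_x\to\tilde G$ and $\partial_y^2\tilde f=2\Phi_s\to\tilde\mu$.

For smoothness, replace $m$ by $\beta$ in the outer loss only. The task stays standard. On the line $y=0$, (6) reads $x^+=(1-\alpha m)x+\frac{\alpha\rho}2x^2$. The first two derivatives of its $K$-th iterate at $0$ tend to $b^K$ and $\alpha\rho\sum_kb^{K-1-k}b^{2k}$. Hence $\partial_x^2\tilde f(0)\to\tilde\beta$. Theorem 1 supplies the opposite inequalities. ∎

## Appendix B: Theoretical Analysis

We prove a lemma about one gradient step, deduce the main theorem, and then turn to the lower bounds.

### B.1 A Bending Lemma

A gradient step cannot both contract a segment as much as possible and bend it as much as possible. The next lemma quantifies this, and it is the source of the quartic term. Let
$$\omega(\ell)=\min\Big\{\frac{\alpha\rho\,\ell^2}4,\ \frac{(\alpha\rho)^3\ell^4}{192\,a(b-a)}\Big\}.$$

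**Lemma 2.** *Under Assumption 1, let $u,w\in\mathcal X$ and $\ell=\|u-w\|$. Then $a\ell\le\|V(u)-V(w)\|\le b\ell$, and*
$$\|V(u)-V(w)-\nabla V(w)(u-w)\|\le\frac{\alpha\rho}{2a^2}\|V(u)-V(w)\|^2-\omega(\ell).$$

*Proof.* Assume $\ell>0$ and put $v=(u-w)/\ell$. For $\gamma\in[0,1]$, the matrix $A(\gamma)=\nabla V(w+\gamma(u-w))$ is symmetric with spectrum in $[a,b]$. The identity $V(u)-V(w)=\ell\int_0^1A(\gamma)v\,d\gamma$ gives the first claim.

Define
$$q(\gamma)=(A(\gamma)-aI)v,\qquad\bar q=\int_0^1q,\qquad\tau=\|\bar q-q(0)\|,\qquad L=\alpha\rho\ell.$$
The linearization error in the statement equals $\ell\tau$. The curve $q$ is $L$-Lipschitz, so $\tau\le L/2$ and $\|q(\gamma)-\bar q\|\ge\tau-L\gamma$. Therefore
$$\int_0^1\|q\|^2\ge\int_0^1\|q-\bar q\|^2\ge\int_0^{\tau/L}(\tau-L\gamma)^2\,d\gamma=\frac{\tau^3}{3L}.$$
From $0\preceq A(\gamma)-aI\preceq(b-a)I$ we get $\langle q(\gamma),v\rangle\ge\|q(\gamma)\|^2/(b-a)$. It follows that
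$$\|V(u)-V(w)\|^2=\ell^2\|av+\bar q\|^2\ge\ell^2\Big(a^2+\frac{2a\tau^3}{3L(b-a)}\Big).$$
Consequently,
$$\frac{\alpha\rho}{2a^2}\|V(u)-V(w)\|^2-\ell\tau\ge\ell\Big(\frac L2-\tau+\frac{\tau^3}{3a(b-a)}\Big).$$
The right side is at least $\ell L/4$ if $\tau\le L/4$. It is at least $\ell L^3/(192a(b-a))$ if $L/4\le\tau\le L/2$. ∎

### B.2 Main Theorem

**Proof of Theorem 1.** Write
$$\delta_k=V^k(u)-V^k(w),\qquad A_k(w)=\nabla V(V^k(w)),\qquad J(w)=A_{K-1}(w)\cdots A_0(w).$$
Then $\nabla\tilde f(w)=J(w)^\top\nabla f(U(w))$, which has norm at most $b^KG$. Let $\ell=\|\delta_0\|$. Lemma 2 gives
$$a^k\ell\le\|\delta_k\|\le b^k\ell,\qquad\|\delta_{k+1}\|\le a^{-(K-k-1)}\|\delta_K\|.$$

Put $r_k=\delta_{k+1}-A_k(w)\delta_k$. Unrolling the recursion,
$$\delta_K-J(w)\delta_0=\sum_{k=0}^{K-1}A_{K-1}(w)\cdots A_{k+1}(w)\,r_k.$$
We bound each $r_k$ by Lemma 2 and keep the term $\omega$ only for $k=0$:
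$$\|\delta_K-J(w)\delta_0\|\le\sum_{k=0}^{K-1}b^{K-1-k}\frac{\alpha\rho}{2a^2}\|\delta_{k+1}\|^2-b^{K-1}\omega(\ell)\le\frac S{2a^{2K}}\|\delta_K\|^2-b^{K-1}\omega(\ell).$$
Strong convexity of $f$ now yields
$$\begin{aligned}\tilde f(u)-\tilde f(w)-\langle\nabla\tilde f(w),\delta_0\rangle&\ge\langle\nabla f(U(w)),\,\delta_K-J(w)\delta_0\rangle+\frac\mu2\|\delta_K\|^2\\&\ge\frac{\mu a^{2K}-GS}{2a^{2K}}\|\delta_K\|^2+Gb^{K-1}\omega(\ell).\end{aligned}$$
Strong convexity also gives $\mu\|\delta_K\|\le\|\nabla f(U(u))-\nabla f(U(w))\|\le2G$, so $\ell\le2G/(\mu a^K)$. Hence $Gb^{K-1}\omega(\ell)\ge\kappa\ell^4$, which proves (2).

For smoothness, note that $\|A_k(u)-A_k(w)\|\le\alpha\rho b^k\ell$. Exchanging the factors of $J$ one at a time gives $\|J(u)-J(w)\|\le\alpha\rho\ell\sum_kb^{K-1+k}$. Therefore
$$\|\nabla\tilde f(u)-\nabla\tilde f(w)\|\le G\|J(u)-J(w)\|+b^K\beta\|\delta_K\|\le\tilde\beta\ell.\qquad∎$$

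### B.3 Lower Bounds Below and Near the Threshold

The cubic task has gradient about $\tilde G$ in one direction and curvature about $\tilde\mu$ in all the others. Choosing that direction at random in high dimension makes both extremes count at once.

**Lemma 3.** *If $\tilde\mu>0$ and $0<h\le c\tilde\mu$, then*
$$\mathcal R_T\ge\Big(1-\frac{Ch}{\tilde\mu}\Big)\frac{\tilde G^2}{2\tilde\mu}\log(1+cTh^3).$$

*Proof.* Take $d=\lfloor\nu/h\rfloor\ge2$ and $\mathcal W=[-h,h]^d$. Then $1/d=O(h)$, and on $\mathcal W$ we have $\|w\|^2\le\nu h$ and $\sqrt d\,\|w\|\le\nu$. We may assume $h\le1/2$.

For $\theta\in[-h,h]^d$, draw tasks independently, choosing $(i,\sigma)$ with probability $(1+\sigma\theta_i)/(2d)$. Let $F_\theta$ be the expected adapted loss. By Theorem 1 it is $\tilde\mu$-strongly convex. Let $w(\theta)$ be its minimizer on $\mathcal W$.

**Step 1: the minimizer is interior.** Write $y_i=w-w_ie_i$. The derivatives of the adapted losses are
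$$\nabla\tilde f_{i,\sigma}=\sigma\Phi_xe_i+2\Phi_sy_i,$$
$$\nabla^2\tilde f_{i,\sigma}=\Phi_{xx}e_ie_i^\top+2\sigma\Phi_{xs}(e_iy_i^\top+y_ie_i^\top)+2\Phi_s(I-e_ie_i^\top)+4\Phi_{ss}y_iy_i^\top.$$
By (5),
$$\partial_jF_\theta(w)=\tfrac1d\big(\theta_j\tilde G+O(h)\big)+\big(1-\tfrac1d\big)\big(\tilde\mu+O(h)\big)w_j=\tilde\mu w_j+O(h^2).$$
For $h\le c\tilde\mu$, this has the sign of $w_j$ on the faces $w_j=\pm h$. So $w(\theta)$ lies in the interior.

**Step 2: its dependence on $\theta$.** Any matrix whose $i$-th column is $O(1)\,y_i$ has Frobenius norm $O(\sqrt d\,\|w\|)=O(1)$. Each index $i$ has probability $1/d$, so the second term of the Hessian averages to $O(1/d)$ in operator norm. The first term averages to a diagonal matrix of norm $O(1/d)$. The third averages to $\tilde\mu I+O(h)$, and the fourth is $O(h)$. Thus
$$\nabla^2F_\theta=\tilde\mu I+O(h).$$

Next,
$$\partial_{\theta_i}\nabla F_\theta=\tfrac1{2d}\big(\nabla\tilde f_{i,+}-\nabla\tilde f_{i,-}\big)=\tfrac1d\big[(\tilde G+O(h))e_i+O(h)\,y_i\big].$$
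By the same Frobenius bound, the matrix with these columns is $\frac1d(\tilde GI+O(h))$. The implicit function theorem, applied to $\nabla F_\theta(w(\theta))=0$, shows that $w(\theta)$ is $C^1$ with Jacobian $-\frac{\tilde G}{d\tilde\mu}(I+O(h/\tilde\mu))$. Taking the trace,
$$\operatorname{div}w(\theta)=-\frac{\tilde G}{\tilde\mu}\big(1+O(h/\tilde\mu)\big).\tag{7}$$

**Step 3: estimation error.** We give the van Trees argument in full. Draw the coordinates of $\theta$ independently with density $h^{-1}\cos^2(\pi\theta_j/(2h))$ on $[-h,h]$. This density has Fisher information $\pi^2/h^2$.

Fix the learner's random seed, so that its play $w_t$ is a function of the first $t-1$ tasks. Let $p$ be the joint density of $\theta$ and these tasks, and let $Z=\nabla_\theta\log p$. Since $p$ vanishes on the boundary of the cube, integration by parts gives
$$\mathbb E\langle w_t-w(\theta),Z\rangle=\mathbb E\operatorname{div}w(\theta).$$
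A task $(i,\sigma)$ contributes $\sigma e_i/(1+\sigma\theta_i)$ to $Z$. Given $\theta$, these contributions are independent and centered, with second moment $\frac1d\sum_i(1-\theta_i^2)^{-1}$. Hence
$$\mathbb E\|Z\|^2\le\frac{t-1}{1-h^2}+\frac{\pi^2d}{h^2}.$$
The Cauchy–Schwarz inequality and (7) imply
$$\mathbb E\|w_t-w(\theta)\|^2\ge\Big(1-\frac{Ch}{\tilde\mu}\Big)\frac{\tilde G^2/\tilde\mu^2}{t-1+Ch^{-3}}.$$

**Step 4: regret.** Given $\theta$, the task of round $t$ is independent of $w_t$. Comparing with $w(\theta)$,
$$\mathbb E\,\mathrm{Regret}_T\ge\sum_t\mathbb E\big[F_\theta(w_t)-F_\theta(w(\theta))\big]\ge\frac{\tilde\mu}2\sum_t\mathbb E\|w_t-w(\theta)\|^2.$$
Now use $\sum_{t=1}^T(t-1+B)^{-1}\ge\log(1+T/B)$ with $B=Ch^{-3}$. Some fixed task sequence has expected regret at least this average. ∎

**Proof of Theorem 3 for $\tilde\mu\ge-T^{-1/3}$.** For fixed $\tilde\mu>0$, divide the bound of Lemma 3 by $\log T$. Letting $T\to\infty$ and then $h\to0$ gives the leading constant.

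Taking instead $h$ to be a small constant multiple of $\tilde\mu$ gives
$$\mathcal R_T\ge c\,\tilde\mu^{-1}\log(1+T\tilde\mu^3)\qquad(\tilde\mu>0),\tag{8}$$
because $\log(1+cz)\ge c\log(1+z)$ for $c\le1$. This settles the case $\tilde\mu\ge T^{-1/3}$.

Suppose now that $|\tilde\mu|\le T^{-1/3}$. Set
$$\tilde\mu'=\max\{\tilde\mu,\ \tfrac12\mu a^{2K}T^{-1/3}\},\qquad G'=(\mu a^{2K}-\tilde\mu')/S.$$
Then $\min\{G,\mu a^{2K}/(2S)\}\le G'\le G$, so the constants remain uniform when $G'$ replaces $G$. Tasks that are standard for $G'$ are standard for $G$, and the curvature constant associated with $G'$ is $\tilde\mu'\asymp T^{-1/3}$. Applying (8) with $G'$ gives $\mathcal R_T\ge cT^{1/3}$. ∎

### B.4 Lower Bounds Above the Threshold

When $\tilde\mu<0$, the average of two cubic tasks is minimized on a whole sphere. We perturb the outer losses so that the best point of this sphere cannot be predicted.

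Let $0<h\le c|\tilde\mu|$. Let $\mathcal W$ be the cylinder of Lemma 1 for $i=1$, and write $f_\sigma,\hat f_\sigma,U_\sigma$ for task $(1,\sigma)$. At a point $(x,y)\in\mathcal W$ with $s=\|y\|^2$, the average adapted loss of the two tasks is, by (5),
$$F(x,s)=\tfrac12\big(\Phi(x,s)+\Phi(-x,s)\big)=\tfrac12\tilde\mu s+O(h^2).$$
Let $F_*$ be its minimum, attained at $(x_*,s_*)$. Comparison with $(0,\nu h)$ shows that, for $c$ small,
$$F(x,s)\ge F_*+|\tilde\mu|\nu h/8\qquad\text{whenever }s\le\nu h/2.\tag{9}$$
In particular, $s_*>\nu h/2$.

**Proof of Theorem 4, part 1.** Set
$$N=\min\big\{T,\ \max\{1,\lfloor(d-1)/8\rfloor\}\big\}\ge\min\{T,d/16\}.$$
There are $2^N$ unit vectors in $\mathbb R^{d-1}$ at mutual distance at least $1$. To see this, greedily select sign vectors at Hamming distance at least $(d-1)/4$ and normalize them. By Hoeffding's inequality, each selection excludes at most a fraction $e^{-(d-1)/8}$ of all sign vectors. So at least $\lceil e^{(d-1)/8}\rceil\ge2^N$ vectors are selected.

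Index $2^N$ of them as $v_j$ with $j\in\{\pm1\}^N$, and put $u_j=(x_*,\sqrt{s_*}\,v_j)$. For each $\sigma$, Theorem 1 shows that the points $U_\sigma(u_j)$ are at mutual distance at least $3r$, where $r=\frac13a^K\sqrt{\nu h/2}$.

Let $\phi(z)=\max\{0,1-\|z\|^2\}^4$. This function is $C^3$, and its first three derivatives are bounded in operator norm independently of $d$. For $l\le N$, define
$$\psi_{\sigma,l}(z)=\eta\sum_jj_l\,\phi\Big(\frac{z-U_\sigma(u_j)}r\Big),\qquad\eta=c_1h^2.$$
The summands have disjoint supports. So the first three derivatives of $\psi_{\sigma,l}$ are bounded by $Cc_1h^{3/2}$, $Cc_1h$ and $Cc_1h^{1/2}$. By (4), for a small constant $c_1$, all tasks $(f_\sigma\pm\psi_{\sigma,l},\hat f_\sigma)$ are standard.

Divide the rounds into $N$ blocks, each of length at least $T/(2N)$. In a round $t$ of block $l$, draw independent uniform signs $\sigma_t,\xi_t$ and present $(f_{\sigma_t}+\xi_t\psi_{\sigma_t,l},\hat f_{\sigma_t})$. The learner's expected loss in each round is at least $F_*$.

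Let $Z_l$ be the sum of the $\xi_t$ in block $l$. The total loss of $u_j$ is
$$\sum_t\Phi(\sigma_tx_*,s_*)+\eta\sum_lj_lZ_l.$$
Its minimum over $j$ has expectation $TF_*-\eta\sum_l\mathbb E|Z_l|$. By Hölder's inequality,
$$\mathbb E|Z_l|\ge(\mathbb EZ_l^2)^{3/2}/(\mathbb EZ_l^4)^{1/2}\ge\sqrt{T/(6N)}.$$
Therefore
$$\mathbb E\,\mathrm{Regret}_T\ge\eta\sqrt{NT/6}\ge c\,h^2\min\{T,\sqrt{dT}\}.\tag{10}$$
Taking $h=c|\tilde\mu|$ proves part 1. Taking also $d=T+1$ proves the remaining case of Theorem 3. ∎

**Proof of Theorem 4, part 2.** Let $d=2$ and $h=c|\tilde\mu|$. By (4), the tasks $(f_\sigma+\frac\varepsilon2\xi y,\hat f_\sigma)$ with $\sigma,\xi\in\{\pm1\}$ are standard. On any of them, the two comparators $(x_*,\pm\sqrt{s_*})$ have average loss $\Phi(\sigma x_*,s_*)$.

Suppose the learner plays $(x,y)$, and choose $\xi$ with $\xi y=|y|$. By (6), its loss is at least $\Phi(\sigma x,y^2)+\frac\varepsilon2a^K|y|$. Averaged over $\sigma$, its excess over the comparators' average is at least
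$$F(x,y^2)-F_*+\tfrac\varepsilon2a^K|y|\ge ch^2.$$
The inequality follows from (9) when $y^2\le\nu h/2$, and from the term in $|y|$ otherwise. So in every round some $\sigma$ forces an excess of $ch^2$. The learner is deterministic, so this sequence can be computed in advance. ∎

### B.5 Globally Defined Losses and Exact Gradients

The cubic term can be confined to a small ball at almost no cost in $\rho$.

**Lemma 4.** *Let $P'=\frac{\rho'}6(3xs-x^3)$ and $0<\delta\le1$. There is a smooth function $P_\delta$ on $\mathbb R^d$ that equals $P'$ for $\|w\|\le\delta e^{-1/\delta}$, vanishes for $\|w\|\ge\delta$, and satisfies*
$$\|\nabla P_\delta\|\le C\rho'\delta^2,\qquad\|\nabla^2P_\delta\|\le C\rho'\delta,\qquad\|\nabla^3P_\delta\|\le\rho'(1+C\delta),$$
*where $C$ is an absolute constant.*

*Proof.* Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,-1]$ and $0$ on $[0,\infty)$. Put $\zeta(w)=\chi(\delta\log(\|w\|/\delta))$, with $\zeta(0)=1$, and $P_\delta=\zeta P'$. The chain rule gives $\|\nabla^k\zeta\|\le C\delta\|w\|^{-k}$ for $k=1,2,3$. The Hessian computation in Lemma 1 gives $\|\nabla^kP'\|\le\rho'\|w\|^{3-k}$ for $0\le k\le3$. Apply the Leibniz rule. ∎

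This justifies the claim about global Hessian conditions in Section 6. Run the constructions with $\mu'>\mu$, $\beta'<\beta$ and $\rho'<\rho$, and replace the cubic by $P_\delta$. For small $\delta$, the original Hessian conditions hold on all of $\mathbb R^d$. For small $h$, nothing changes on $\mathcal W$. Lemma 3 and (10) allow arbitrarily small $h$, and the primed parameters may be arbitrarily close to the original ones. So the leading constant for $\tilde\mu>0$ and linear regret for $\tilde\mu<0$ both persist.

**Proof of Theorem 4, part 3.** Constants in this proof need not be uniform in the parameters. By continuity, choose $m,n\in(\mu,\beta)$, $\rho'\in(0,\rho)$ and $G'\in(0,G)$ such that
$$\lambda:=n(1-\alpha n)^{2K}-\alpha\rho'G'(1-\alpha m)^{2K-1}<0.$$
With $x=\sigma w_1$, set
$$Q=G'x+\tfrac m2x^2+\tfrac n2s,\qquad f_\sigma=\hat f_\sigma=Q+P_\delta.$$
For small $\delta<\alpha G'$, this function is regular on the ellipsoid $\mathcal X=\{\|\nabla Q\|\le(G+G')/2\}$, with positive slack in every bound. Its Hessian bounds hold on all of $\mathbb R^d$.

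The iterates from the origin have $y=0$ and
$$x_k=-\frac{G'}m\big(1-(1-\alpha m)^k\big).$$
They are distinct interior points of $\mathcal X$, and for $k\ge1$ they lie outside the support of $P_\delta$. Iterates from the cylinder $\mathcal W$ stay within $\sqrt{2\nu h}$ of these points, because $V$ is nonexpansive. So for small $h$ they remain in $\mathcal X$, the first step uses $Q+P'$, and the later steps and the final evaluation use $Q$.

The adapted loss is thus a polynomial $\Phi(x,s)$ independent of $d$. At the origin,
$$\partial_sx_K=-\tfrac{\alpha\rho'}2(1-\alpha m)^{K-1},\qquad\partial_ss_K=(1-\alpha n)^{2K},\qquad\partial_xQ(x_K,0)=G'(1-\alpha m)^K.$$
Hence $2\Phi_s(0,0)=\lambda$, and $F(x,s)=\Phi(0,0)+\frac12\lambda s+O(h^2)$. For a small fixed $h$, the minimizer of $F$ again has $s_*>\nu h/2$.

Define $\psi_{\sigma,l}$ as in Appendix B.4, with $\eta>0$ small enough to preserve regularity. This time add $\xi\psi_{\sigma,l}$ to both losses. Its support lies within $O(\sqrt h)$ of the $K$-th iterate of the origin. For small $h$ it therefore misses iterates $0,\dots,K-1$ from $\mathcal W$, and $U_\sigma$ is unchanged on $\mathcal W$. The block argument of part 1 then gives expected regret at least $\eta\sqrt{NT/6}$. None of $\delta,h,\eta$ depends on $d$ or $T$. ∎
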